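# Heavy-Tailed Mean Estimation with the Gaussian Constant in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a real random variable with finite variance can be estimated at high confidence as accurately as the mean of a Gaussian, including the leading constant. In two or more dimensions this question has remained open. Combining univariate estimates loses a factor $\sqrt{2d/(d+1)}$, and the best known improvement removes only a small part of it. We show that no loss is necessary. Our estimator is the mean of a resampling distribution that trades likelihood against variance. It is defined by one convex program and needs no knowledge of the covariance $\Sigma$. With probability $1-\delta$, its error is at most $(1+o(1))\sqrt{2\|\Sigma\|_{\rm op}\log(1/\delta)/n}$ whenever $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\ll\log(1/\delta)\ll n$, uniformly over all distributions with finite covariance. The result extends to arbitrary norms. In the opposite regime, a truncated variant attains the Gaussian error $(1+o(1))\sqrt{\operatorname{tr}\Sigma/n}$ once the effective rank is much larger than $\log(1/\delta)$, where earlier work needed $\log^2(1/\delta)$.

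## 1 Introduction

Estimating a mean vector is a basic step in stochastic optimization, policy evaluation and risk minimization. For $n$ Gaussian observations with covariance $\Sigma$, the sample mean has Euclidean error at most

$$\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{2\|\Sigma\|_{\rm op}\log(1/\delta)}{n}}\tag{1}$$

with probability $1-\delta$. Under heavy tails the sample mean can be far worse. Lugosi and Mendelson (2019) showed that a constant multiple of (1) is still attainable whenever the covariance is finite, and efficient algorithms followed (Hopkins 2020; Diakonikolas, Kane, and Pensia 2020; Depersin and Lecué 2022). The square of that constant multiplies the required sample size, so its best value measures the statistical price of heavy tails.

In one dimension there is asymptotically no price. Catoni (2012) attained the Gaussian constant with known variance, and Lee and Valiant (2022a) did so with unknown variance. Medians of resampled batch means also attain it under additional distributional conditions (Minsker 2024). Minsker and Yao (2026) extend the underlying deviation inequalities to $U$-processes and half-space depth.

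In higher dimensions, the mean of every projection can be estimated at the rate (1) simultaneously (Catoni and Giulini 2017). These estimates need not be the projections of a single vector, and reconciling them costs Jung's factor $\sqrt{2d/(d+1)}$. Lee and Valiant (2022b) avoided any loss when the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$ is much larger than $\log^2(1/\delta)$. When the second term of (1) dominates, Gupta, Hopkins, and Price (2024) improved Jung's factor by a small constant, given a bound on the covariance. They also showed that the full factor is necessary under adversarial contamination. To our knowledge, the optimal constant for heavy tails has remained open even for $d=2$ with a known covariance bound.

We prove that the optimal factor is one. Our estimator needs no covariance bound, and its guarantee depends on the effective rank instead of the dimension. We also weaken the condition in the opposite regime from $\log^2(1/\delta)$ to $\log(1/\delta)$. Heavy tails therefore have no first-order price whenever either term of (1) dominates the other.

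The estimator is a penalized form of empirical likelihood (Owen 1988). Like that of Lee and Valiant (2022a), it discards total weight $\frac13\log(1/\delta)$. Like spectral reweighting methods (Diakonikolas, Kane, and Pensia 2020), it discards weight in the directions of largest variance. The proof tests candidate means with products of quadratic polynomials, as Catoni (2012) and Agrawal, Juneja, and Koolen (2021) do on the line. Uniformity comes from PAC-Bayesian perturbation (Catoni and Giulini 2017) and Gaussian rounding (Anari et al. 2017; Depersin and Lecué 2022). The main new step is a family of scalar inequalities under which one set of weights serves every direction with no loss in the constant.

Section 2 fixes notation and recalls the Gaussian lower bound. Section 3 gives the estimator, its guarantees and two applications. Section 4 concludes, and the Appendix contains the proofs.

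## 2 Background

**Heavy-Tailed Mean Estimation.** Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^d$, with mean $\mu$ and finite covariance $\Sigma$. Fix $\delta\in(0,1)$ and write $L=\log(1/\delta)$. Error is measured in a norm $\|\cdot\|$ with dual unit ball $B^*$. Define

$$\sigma^2=\max_{u\in B^*}u^\top\Sigma u,\qquad T=\inf_{|\cdot|}\mathbb E|X-\mu|^2,\qquad r=T/\sigma^2,$$

where the infimum is over inner-product norms with $|\cdot|\ge\|\cdot\|$. We exclude the trivial case $\Sigma=0$.

For the Euclidean norm, $\sigma^2=\|\Sigma\|_{\rm op}$, $T=\operatorname{tr}\Sigma$, and $r$ is the effective rank. For every norm, $r\le d$. To see this, take $|x|^2=\sigma^2x^\top\Sigma^{-1}x$, and pass to a limit if $\Sigma$ is singular.

We also use the compact convex set $\mathcal N=\operatorname{conv}\{uu^\top:u\in B^*\}$. Every $N\in\mathcal N$ satisfies $x^\top Nx\le\|x\|^2$ and $\operatorname{tr}(N\Sigma)\le\sigma^2$.

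**Resampling Distributions.** A positive probability vector $p$ defines a distribution that draws $X_i$ with probability $p_i$. Its largest directional variance can be written over pairs:

$$\sigma^2(p)=\max_{u\in B^*}\sum_{i<j}p_ip_j\langle u,X_i-X_j\rangle^2=\max_{N\in\mathcal N}\operatorname{tr}(N\operatorname{Cov}_p).\tag{2}$$

The pairwise form shows that $\log\sigma^2(p)$ is convex in the logarithms of the weights.

**Gaussian Benchmark.** In the Gaussian location model, the sample mean is minimax for every bowl-shaped loss (van der Vaart 1998, Proposition 8.6). Thus, for every estimator $\hat\mu$ and every $t\ge0$,

$$\sup_\mu\mathbb P_{N(\mu,\Sigma)}\big(\|\hat\mu-\mu\|>t\big)\ge\mathbb P\big(\|G\|>t\sqrt n\big),\qquad G\sim N(0,\Sigma).\tag{3}$$

Projecting $G$ on a direction of variance $\sigma^2$ shows that any valid confidence radius is at least $(1-o(1))\sigma\sqrt{2L/n}$ as $\delta\to0$. For the Euclidean norm and $\delta\le1/2$, Chebyshev's inequality also gives the lower bound $(1-o(1))\sqrt{T/n}$ as $r\to\infty$.

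## 3 Main Results

### 3.1 Theoretical Guarantees

**The Estimator.** Assume $n>L$. Call the sample *degenerate* if some value occurs at least $n-L/3$ times. Such a value is unique.

> **Algorithm 1: Variance-Penalized Resampling**
>
> 1. **Input:** data $X_1,\dots,X_n$ and level $L$.
> 2. If the sample is degenerate, return its most frequent value as $\hat\mu$.
> 3. Otherwise, over positive probability vectors $p$, compute
> $$\hat p=\arg\max_p\Big\{\sum_{i=1}^n\log p_i-\frac L3\log\sigma^2(p)\Big\}.\tag{4}$$
> 4. **Output:** $\hat\mu=\sum_i\hat p_iX_i$.

Problem (4) is convex in logarithmic coordinates. For the Euclidean norm it can be solved in polynomial time (Appendix A). Its optimality conditions are as follows.

**Lemma 1.** *For a nondegenerate sample, (4) has a unique maximizer. Put*

$$w_i=\Big(n-\frac L3\Big)\hat p_i,\qquad \hat s^2=\Big(1-\frac L{3n}\Big)\sigma^2(\hat p),\qquad \tau=\frac{L}{3n\hat s^2}.$$

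*There is $N\in\mathcal N$ such that $w_i=1/(1+m(X_i))$, where $m(x)=\tau(x-\hat\mu)^\top N(x-\hat\mu)$. Moreover, for all $u\in B^*$,*

$$\sum_iw_i(X_i-\hat\mu)=0,\qquad\sum_iw_im(X_i)=\sum_i(1-w_i)=\frac L3,\qquad\sum_iw_i\langle u,X_i-\hat\mu\rangle^2\le n\hat s^2.\tag{5}$$

**The High-Confidence Regime.** Our main bound is nonasymptotic.

**Theorem 1 (Gaussian Constant in Every Dimension).** *Let $n>17L$ and let $k\ge3$ be an integer. For every norm and every distribution with finite covariance, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\|\hat\mu-\mu\|^2\le e^{4/k}\,\frac{2\sigma^2L+2k(k+2)\,T}{n-17L}.$$

The integer $k$ appears only in the analysis. For the Euclidean norm and $n\ge34L$, the choice $k=3$ gives (1) up to a universal constant. Letting $k$ grow gives the sharp constant.

**Corollary 1.** *There is a universal constant $C$ such that, if $r\le L\le n/34$, then with probability at least $1-\delta$,*

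$$\|\hat\mu-\mu\|\le\Big(1+C\Big(\frac rL\Big)^{1/3}+C\,\frac Ln\Big)\,\sigma\sqrt{\frac{2L}n}.$$

This matches the lower bound from (3) whenever $r\ll L\ll n$. In particular, it is asymptotically optimal in every fixed dimension and every norm as $\delta\to0$ and $L/n\to0$.

The mechanism is visible in one member of our family of inequalities:

$$\log\Big(1+y+\frac{y^2}3+m\Big)\ge\frac{y-y^2/6+m}{1+m},\qquad y\in\mathbb R,\ m\ge0.$$

Catoni's argument uses the polynomial $1+y+y^2/2$, where $y$ is a scaled projection of an observation. Here only two thirds of that quadratic term is spent on the direction being tested. The rest is spent on $m$, which is common to all directions. After summing over the data, (5) allows the $m$ terms on the right to pay for the $y^2/6$ terms. What remains is linear in $y$, so there are no separate directional estimates to reconcile. The other members of the family handle the unknown scale.

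The proof of Theorem 1 compares two bounds. Say that a quadratic polynomial $f(x)=c+\langle b,x\rangle+x^\top Ax$ is an *$\alpha$-test* if $f>0$ everywhere and $A\in\alpha\mathcal N$, where $\alpha>0$. For $k\ge3$, set

$$\varepsilon=\frac Ln,\qquad\bar\varepsilon=e^{3/k}\varepsilon,\qquad\bar\sigma^2=\Big(1+\frac1k\Big)\Big(\sigma^2+\frac{k(k+2)T}L\Big).$$

**Lemma 2.** *Suppose that the infimum defining $T$ is attained, or replace $T$ by $\mathbb E|X-\mu|^2$ for any admissible norm. With probability at least $1-\delta$, simultaneously for all $\alpha>0$ and all $\alpha$-tests $f$,*

$$\frac1n\sum_i\log f(X_i)\le\Big(1+\frac1k\Big)\varepsilon+\log f(\mu)+\frac{\alpha\bar\sigma^2}{f(\mu)}.$$

**Lemma 3.** *For every sample with $D=\|\hat\mu-\mu\|>0$, there are $\alpha>0$ and an $\alpha$-test $f$ such that $f(\mu)\ge1-4\bar\varepsilon$ and*

$$\frac1n\sum_i\log f(X_i)\ge\Big(1+\frac1k\Big)\varepsilon+f(\mu)-1+\alpha D^2\Big(\frac1{2\bar\varepsilon}-1\Big).$$

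**The High-Dimensional Regime.** When $r\gg L$, the constant in front of $T$ is the one that matters. Truncating the longest observations before applying Algorithm 1 makes this constant sharp.

**Theorem 2 (Gaussian Constant for Large Effective Rank).** *Consider the Euclidean norm and $\delta\le1/2$. For every $\eta>0$ there are a constant $C_\eta$ and an estimator $\tilde\mu$, whose only parameters are $\eta$ and $\delta$, with the following property. If $\min(n,r)\ge C_\eta L$, then with probability at least $1-\delta$,*

$$\|\tilde\mu-\mu\|\le(1+\eta)\sqrt{\operatorname{tr}\Sigma/n}.$$

The leading constant is again optimal by (3). Theorem 2 includes the range $L\ll r\lesssim L^2$, which is not covered by Lee and Valiant (2022b).

### 3.2 Applications

**Policy Evaluation for a Class of Rewards.** Consider rewards $\langle\theta,\Phi(s)\rangle$, where $\theta$ ranges over a compact set $\Theta$ spanning $\mathbb R^d$. Let $X$ be the discounted sum of the features $\Phi$ along a trajectory, with importance weights if the data are off-policy. The value of the policy under reward $\theta$ is $\langle\theta,\mu\rangle$. Suppose that $X$ has finite covariance, and take $\|x\|=\max_{\theta\in\Theta}|\langle\theta,x\rangle|$. For $n$ independent trajectories and $d\ll L\ll n$, Corollary 1 gives

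$$\max_{\theta\in\Theta}|\langle\theta,\hat\mu-\mu\rangle|\le(1+o(1))\sqrt{\frac{2L}n\max_{\theta\in\Theta}\operatorname{Var}\langle\theta,X\rangle}.$$

One vector therefore evaluates all the rewards, with the Gaussian error of the hardest single one.

**Gradient Estimation.** Let $X$ be a stochastic gradient at a fixed parameter. For mirror descent, the relevant error is measured in the dual of the norm used by the method. When $d\ll L\ll n$, Corollary 1 shows that a batch of $(2+o(1))\sigma^2L/t^2$ gradients gives error at most $t$ with probability $1-\delta$. By (3), Gaussian noise with the same covariance requires the same batch size to first order.

## 4 Conclusion

A finite covariance suffices to estimate a mean vector with the Gaussian leading constant. At high confidence this holds in every dimension and every norm, for a single estimator that needs no scale information. For the Euclidean norm and $L\ll n$, our results determine the optimal constant when $r/L$ tends to zero or to infinity. When $r$ and $L$ are comparable, Theorem 1 is optimal only up to a universal factor, and the exact constant remains open.

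## References

- Agrawal, S.; Juneja, S.; and Koolen, W. M. 2021. Regret minimization in heavy-tailed bandits. *COLT*.
- Anari, N.; Gurvits, L.; Oveis Gharan, S.; and Saberi, A. 2017. Simply exponential approximation of the permanent of positive semidefinite matrices. *FOCS*.
- Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48(4).
- Catoni, O.; and Giulini, I. 2017. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
- Depersin, J.; and Lecué, G. 2022. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 50(1).
- Diakonikolas, I.; Kane, D. M.; and Pensia, A. 2020. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.
- Gupta, S.; Hopkins, S. B.; and Price, E. 2024. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. *COLT*.
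- Hopkins, S. B. 2020. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48(2).
- Lee, J. C. H.; and Valiant, P. 2022a. Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of FOCS 2021*.
- Lee, J. C. H.; and Valiant, P. 2022b. Optimal sub-Gaussian mean estimation in very high dimensions. *ITCS*.
- Lugosi, G.; and Mendelson, S. 2019. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47(2).
- Minsker, S. 2024. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Math. Stat. Learn.*, 7.
- Minsker, S.; and Yao, S. 2026. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.
- Owen, A. B. 1988. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 75(2).
- van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

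# Appendix

Appendix A treats computation. Appendix B proves the results of Section 3.

## A Computation

Write $p_i=e^{t_i}/\sum_je^{t_j}$. By (2), the negative of the objective in (4) is

$$F(t)=-\sum_it_i+\Big(n-\frac{2L}3\Big)\log\sum_ie^{t_i}+\frac L3\max_{u\in B^*}\log\sum_{i<j}e^{t_i+t_j}\langle u,X_i-X_j\rangle^2.\tag{6}$$

Each term is convex, and the second is strictly convex modulo constant shifts of $t$. For the Euclidean norm, a value and a subgradient are obtained from a leading eigenvector.

The Bregman divergence of the second term gives $F(t)-\min F\ge(n-2L/3)\,\mathrm{KL}(\hat p\,\|\,p)$. By Pinsker's inequality, an approximate minimizer therefore gives an approximation of $\hat\mu$.

To bound the search region, let $\Delta_-$ and $\Delta_+$ be the smallest nonzero and the largest distance between observations, and put $g=\lfloor L/3\rfloor+1-L/3$. The heaviest observation has $\hat p_i\ge1/n$. By nondegeneracy and Lemma 1, some $X_j\ne X_i$ has $\hat p_j\ge g/n^2$. Hence $\sigma^2(\hat p)\ge g\Delta_-^2/n^3$, and Lemma 1 gives

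$$\max_l1/\hat p_l\le n+Ln^3\Delta_+^2/(g\Delta_-^2).$$

For rational data and rational $L$, the ellipsoid method thus computes $\hat\mu$ to accuracy $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.

## B Proofs of Main Results

### B.1 Proof of Lemma 1

Given $p$, let $i$ index its largest entry and put $J=\{j:X_j\ne X_i\}$. Nondegeneracy gives $|J|>L/3$. By (2),

$$\sigma^2(p)\ge\frac{\Delta_-^2}n\max_{j\in J}p_j\ge\frac{\Delta_-^2}n\prod_{j\in J}p_j^{1/|J|}.$$

The objective in (4) is therefore at most a constant plus $(1-L/(3|J|))\sum_l\log p_l$. It tends to $-\infty$ at the boundary of the simplex, so a maximizer exists. Uniqueness follows from (6).

Put $x_i=X_i-\hat\mu$. Let $\mathcal N_0$ be the compact convex set of matrices that attain the maximum in (2) at $\hat p$. The derivative of $\operatorname{Cov}_p$ at $\hat p$ in a direction $h$ with $\sum_ih_i=0$ is $\sum_ih_ix_ix_i^\top$. Optimality and Danskin's theorem give

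$$\min_{N\in\mathcal N_0}\sum_ih_i\Big(\frac1{\hat p_i}-\frac{L\,x_i^\top Nx_i}{3\sigma^2(\hat p)}\Big)\le0$$

for every such $h$. By the minimax theorem, applied with $h$ in a unit ball, one $N\in\mathcal N_0$ works for all $h$. For this $N$ the bracket does not depend on $i$. Averaging it with weights $\hat p_i$ shows that it equals $n-L/3$. This is the identity $1/w_i=1+m(X_i)$, and (5) follows from the definitions. ∎

### B.2 Proof of Lemma 2

Choose coordinates in which the admissible norm $|\cdot|$ is the standard Euclidean norm. Then $B^*$ lies in the Euclidean unit ball, so $\operatorname{tr}N\le1$ on $\mathcal N$. Put $Z_i=X_i-\mu$.

We use the standard PAC-Bayesian inequality. Suppose that $\mathbb Ee^{S(\vartheta)}\le1$ for each parameter $\vartheta$, and fix a prior $\Pi_0$. With probability at least $1-e^{-L}$, for all distributions $\Pi$ under which $S$ is integrable,

$$\int S\,d\Pi\le L+\mathrm{KL}(\Pi\,\|\,\Pi_0).\tag{7}$$

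This follows from Markov's inequality for $\int e^Sd\Pi_0$ and the Donsker–Varadhan formula.

**Step 1: sums of a fixed number of squares.** Fix an integer $J\ge0$ and a number $\beta>0$. For $\vartheta=(\vartheta_0,\dots,\vartheta_J)\in(\mathbb C^d)^{J+1}$, define

$$g_\vartheta(z)=|1+\vartheta_0^\top z|^2+\sum_{j=1}^J|\vartheta_j^\top z|^2,\qquad Q(\vartheta)=\sum_{j=0}^J\vartheta_j^*\Sigma\vartheta_j.$$

Since $\mathbb Eg_\vartheta(Z_1)=1+Q(\vartheta)$, inequality (7) applies to $S(\vartheta)=\sum_i\log g_\vartheta(Z_i)-nQ(\vartheta)$.

Let $\Pi_0$ have independent circular complex Gaussian coordinates with second absolute moment $\beta$. Let $\Pi_\vartheta$ be its translate by $\vartheta$. Then

$$\mathrm{KL}(\Pi_\vartheta\|\Pi_0)=|\vartheta|^2/\beta,\qquad\int Q\,d\Pi_\vartheta=Q(\vartheta)+(J+1)\beta T.$$

This perturbation cannot decrease the mean of $\log g$. Indeed, for a nonzero complex vector $a$ and a centered circular Gaussian vector $\zeta$,

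$$\mathbb E\log|a+\zeta|\ge\log|a|+\mathbb E\log\big|1+a^*\zeta/|a|^2\big|\ge\log|a|.$$

The first step is Cauchy–Schwarz. The second uses rotation invariance and Jensen's formula, which says that the mean of $\log|1+\omega|$ over the circle $|\omega|=R$ is $\max(0,\log R)$.

Hence, with probability at least $1-e^{-L}$, for all $\vartheta$,

$$\sum_i\log g_\vartheta(Z_i)\le L+(J+1)n\beta T+nQ(\vartheta)+|\vartheta|^2/\beta.\tag{8}$$

**Step 2: arbitrary rank.** Take $J=k+1$ and $\beta=L/(nk(k+2)T)$, and work on the event (8). For an $\alpha$-test $f$, completing the square gives

$$\frac{f(\mu+z)}{f(\mu)}=(1+\theta^\top z)^2+z^\top Mz,\qquad\theta\theta^\top+M=\frac A{f(\mu)},$$

for some $\theta\in\mathbb R^d$. Positivity of $f$ along each line through $\mu$ implies $M\succeq0$.

Set $\vartheta_0=\theta$ and $\vartheta_j=M^{1/2}\zeta_j/\sqrt k$ for $1\le j\le k+1$, where the $\zeta_j$ are independent standard complex Gaussian vectors. For fixed $z$, the sum $\sum_{j\ge1}|\vartheta_j^\top z|^2$ has the law of $\xi\,z^\top Mz$, where $k\xi\sim\mathrm{Gamma}(k+1,1)$.

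Since $\mathbb E\xi^{-1}=1$, we have $\mathbb E\log\xi\ge0$. For $b,c\ge0$ with $b+c>0$, the function $t\mapsto\log(b+ce^t)$ is convex and nondecreasing. Jensen's inequality gives

$$\mathbb E_\zeta\log g_\vartheta(z)\ge\log\frac{f(\mu+z)}{f(\mu)}.$$

Also,

$$\mathbb E_\zeta\Big[Q(\vartheta)+\frac{|\vartheta|^2}{n\beta}\Big]\le\frac{1+1/k}{f(\mu)}\Big(\operatorname{tr}(A\Sigma)+\frac{\operatorname{tr}A}{n\beta}\Big)\le\frac{\alpha\bar\sigma^2}{f(\mu)}.$$

Finally, $(J+1)n\beta T=L/k$. Averaging (8) over the $\zeta_j$ and dividing by $n$ proves the lemma. ∎

### B.3 Proof of Lemma 3

For $\rho>0$ and $m\ge0$, define

$$\psi(\rho)=\rho-1-\log\rho,\qquad\varphi(m)=(1+m)\log(1+m)-m,$$

$$V(\rho)=\frac{(\rho-1)^2}{2\psi(\rho)},\qquad K(\rho)=\frac\rho{V(\rho)},$$

with $V(1)=1$. Both $\psi$ and $\varphi$ are nonnegative. Direct calculation gives

$$\frac1{V(\rho)}=\int_0^1\frac{2t\,dt}{1-t+t\rho},\qquad K(e^\ell)=\frac{\psi(e^\ell)}{\cosh\ell-1}=1+\frac{\sinh\ell-\ell}{\cosh\ell-1}.\tag{9}$$

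The first identity writes $V$ as a harmonic mean of increasing affine functions. So $V$ is concave and strictly increasing, and $0<K\le2$. We need the following scalar inequality.

**Lemma 4.** *For all $\rho_0>0$ and $\eta>0$, there are $\kappa\in[0,1/6]$, $\gamma\ge0$ and $\chi\in\mathbb R$ such that*

$$m\log\rho-\varphi(m)\le\kappa\psi(\rho)+\gamma m(\rho-\rho_0)+\chi m\qquad\text{for all }\rho>0,\ m\ge0,\tag{10}$$

$$(1-\kappa)K(\rho_0)e^{3\eta}-\chi/3\ge1+\eta.\tag{11}$$

*Proof.* Write $\ell=\log\rho_0$ and $K_0=K(\rho_0)$.

**Case $\rho_0\le1$.** Take $\kappa=0$, $\gamma=1/\rho_0$ and $\chi=\ell$. Then (10) follows from concavity of the logarithm.

Comparing power series gives $3(\sinh t-t)\le t(\cosh t-1)$ for $t\ge0$. By (9), it follows that $K(\rho)\ge1+\frac13\log\rho$ for $\rho\le1$.

Put $\rho_1=e^{3\eta}\rho_0$, so that $K_0e^{3\eta}=\rho_1/V(\rho_0)$. By monotonicity of $V$, this is at least $K(\rho_1)$ if $\rho_1\le1$, and at least $\rho_1$ if $\rho_1>1$. In both cases it is at least $1+\frac13\log\rho_1=1+\eta+\ell/3$. This proves (11).

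**Case $\rho_0>1$.** Set

$$m_0=\frac{(\rho_0-1)^2}{6\rho_0}=\frac{\cosh\ell-1}3,\qquad\kappa=\frac{\psi(1+m_0)}{\psi(\rho_0)},\qquad\gamma=\frac1{\rho_0}\Big(1-\frac{\kappa(\rho_0-1)}{m_0}\Big).$$

Since $\psi$ is convex and $\psi(1)=0$, we have $0<\kappa\le m_0/(\rho_0-1)<1/6$. Hence $0\le\gamma<1$. For $m>0$, let

$$\Psi(\rho,m)=\log\rho-\frac{\varphi(m)+\kappa\psi(\rho)}m-\gamma(\rho-\rho_0).$$

This function is concave in $\rho$, with maximizer $\rho(m)=(m+\kappa)/(\gamma m+\kappa)$. The choice of $\gamma$ gives $\rho(m_0)=\rho_0$. Differentiating along the maximizer,

$$\frac d{dm}\Psi(\rho(m),m)=\frac{U(m)}{m^2},\qquad U(m)=\kappa\psi(\rho(m))-\psi(1+m).$$

We have $U(0)=U(m_0)=0$ and

$$U'(m)=\frac m{1+m}\left[\frac{\kappa^2(1-\gamma)^2(1+m)}{(m+\kappa)(\gamma m+\kappa)^2}-1\right].$$

The bracket is strictly decreasing because $\kappa<1$. By Rolle's theorem it vanishes in $(0,m_0)$. Thus $U>0$ on $(0,m_0)$ and $U<0$ on $(m_0,\infty)$, so $(\rho_0,m_0)$ is a global maximizer of $\Psi$. Therefore (10) holds for $m>0$ with

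$$\chi=\Psi(\rho_0,m_0)=\ell-\frac{\varphi(m_0)}{m_0}-3\kappa K_0.$$

For $m=0$, (10) is trivial.

To prove (11), regard $m_0$ as a function of $\ell\ge0$, and let $H(\ell)=\sinh\ell-\ell+\varphi(m_0)-\ell m_0$. Then $H(0)=0$ and

$$H'(\ell)=\frac{\sinh\ell}3\Big[2\tanh\frac\ell2+\log\frac{2+\cosh\ell}3-\ell\Big].$$

The bracket vanishes at zero, and its derivative is

$$\frac{2-e^{-\ell}(1+\cosh\ell)}{(1+\cosh\ell)(2+\cosh\ell)}\ge0.$$

So $H\ge0$. Dividing by $m_0$ and using (9) gives $\ell-\varphi(m_0)/m_0\le3(K_0-1)$. Hence $\chi/3\le(1-\kappa)K_0-1$. Since $K_0\ge1$, the left side of (11) is at least $1+\frac56(e^{3\eta}-1)\ge1+\eta$. ∎

We now construct the test. Put $\eta=1/k$ and $s^2=D^2/(2\bar\varepsilon)$. Choose $u\in B^*$ with $\langle u,\hat\mu-\mu\rangle=D$. It suffices to find an $\alpha$-test

$$f(x)=1+\lambda'\langle u,x-\hat\mu\rangle+(x-\hat\mu)^\top A(x-\hat\mu)$$

such that

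$$\lambda'D\le4\bar\varepsilon,\qquad\frac1n\sum_i\log f(X_i)+\lambda'D-\alpha s^2\ge(1+\eta)\varepsilon.\tag{12}$$

Both claims of Lemma 3 then follow from $1-\lambda'D\le f(\mu)\le1-\lambda'D+\alpha D^2$.

**Degenerate samples.** Take $f=1+y+y^2/3$, where $y=\lambda'\langle u,x-\hat\mu\rangle$ and $\lambda'=3\bar\varepsilon/D$. Then $\alpha=\lambda'^2/3$ and $\alpha s^2=3\bar\varepsilon/2$. We have $f\ge1/4$ everywhere, and $f(X_i)=1$ for all but at most $L/3$ indices. The left side of the second inequality in (12) is therefore at least

$$\Big(\frac32e^{3\eta}-\frac{\log4}3\Big)\varepsilon\ge(1+\eta)\varepsilon.$$

**Nondegenerate samples.** Apply Lemma 4 with $\rho_0=s^2/\hat s^2$, and write $K_0=K(\rho_0)$. Let $a\rho+b$ be the tangent to $V$ at $\rho_0$. Since $V$ is positive, concave and strictly increasing, $a>0$ and $b\ge0$. For all real $y$ and all $\rho>0$,

$$(1-\rho)y\le\sqrt{2\psi(\rho)V(\rho)}\,|y|\le\psi(\rho)+\tfrac12(a\rho+b)y^2.\tag{13}$$

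Fix $y\in\mathbb R$ and $m\ge0$, and put

$$w=\frac1{1+m},\qquad f=1+(1-\kappa)\Big(y+\frac a2y^2\Big)+\gamma m.$$

For $q>0$, write $\rho=q/w$. Expanding the definitions gives $\psi(q)=w[\psi(\rho)-m\log\rho+\varphi(m)]$. By (10) and then (13),

$$\psi(q)\ge w\Big[(1-\kappa)\Big((1-\rho)y-\frac{a\rho+b}2y^2\Big)-\gamma m(\rho-\rho_0)-\chi m\Big].$$

The terms proportional to $\rho$ on the right sum to $-q(f-1)$. Moving them to the left gives

$$qf-1-\log q\ge w\Big[(1-\kappa)\Big(y-\frac b2y^2\Big)+(\gamma\rho_0-\chi)m\Big].$$

The right side does not depend on $q$. Letting $q\to\infty$ shows that $f>0$. Taking $q=1/f$ then gives

$$\log f\ge w\Big[(1-\kappa)\Big(y-\frac b2y^2\Big)+(\gamma\rho_0-\chi)m\Big].\tag{14}$$

Now substitute $m=m(x)$ from Lemma 1 and $y=\lambda\langle u,x-\hat\mu\rangle$, where $\lambda=K_0D/s^2$. Then $f$ is an $\alpha$-test of the required form, with

$$\lambda'=(1-\kappa)\lambda,\qquad\alpha=(1-\kappa)\frac{a\lambda^2}2+\gamma\tau>0.$$

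We have $\lambda'D=2(1-\kappa)K_0\bar\varepsilon\le4\bar\varepsilon$. Averaging (14) over the sample and using (5),

$$\frac1n\sum_i\log f(X_i)\ge-(1-\kappa)\frac{b\lambda^2\hat s^2}2+(\gamma\rho_0-\chi)\frac\varepsilon3.$$

The definitions give

$$\tau s^2=\frac{\rho_0\varepsilon}3,\qquad as^2+b\hat s^2=\frac{s^2}{K_0},\qquad\frac{\lambda^2s^2}{2K_0}=K_0\bar\varepsilon.$$

Therefore

$$\frac1n\sum_i\log f(X_i)+\lambda'D-\alpha s^2\ge(1-\kappa)K_0\bar\varepsilon-\frac{\chi\varepsilon}3\ge(1+\eta)\varepsilon,$$

where the last step is (11). This proves (12). ∎

### B.4 Proofs of Theorem 1 and Corollary 1

It suffices to prove the theorem with $T=\mathbb E|X-\mu|^2$ for an arbitrary admissible norm. The estimator does not depend on this choice, so we can then pass to the infimum.

Since $k\ge3$, we have $6\bar\varepsilon\le17L/n<1$. Work on the event of Lemma 2, and suppose that $D>0$. That lemma holds for all tests, so it applies to the data-dependent test of Lemma 3. Combining the two bounds with $\log f(\mu)\le f(\mu)-1$ gives

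$$\alpha D^2\Big(\frac1{2\bar\varepsilon}-1\Big)\le\frac{\alpha\bar\sigma^2}{1-4\bar\varepsilon}.$$

Consequently,

$$D^2\le\frac{2\bar\varepsilon\bar\sigma^2}{(1-2\bar\varepsilon)(1-4\bar\varepsilon)}\le\frac{2\bar\varepsilon\bar\sigma^2}{1-6\bar\varepsilon}\le e^{4/k}\,\frac{2\sigma^2L+2k(k+2)T}{n-17L}.$$

This is Theorem 1. Corollary 1 follows by taking $k=\lceil3(L/r)^{1/3}\rceil$. ∎

### B.5 Proof of Theorem 2

In this subsection the norm is Euclidean. We first treat bounded observations.

**Lemma 5.** *For every $\eta\in(0,1)$ there is $h\ge2040$ with the following property. Let $L,T>0$ and $Z=X-\mu$. Suppose that*

$$n\ge hL,\qquad\mathbb E|Z|^2\le T,\qquad\sigma^2\le\frac T{hL},\qquad|Z|^2\le\frac{nT}{hL}\ \text{ almost surely}.$$

*Then Algorithm 1, run at level $60L$, has error at most $(1+\eta)\sqrt{T/n}$ with probability at least $1-3e^{-L}$.*

*Proof.* Let $D=|\hat\mu-\mu|$. By Theorem 1 with $k=3$, we have $D^2\le CT/n$ with probability at least $1-e^{-L}$, where $C$ is universal.

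We use the notation of Lemma 1 at level $60L$. For a degenerate sample, set $w_i=\mathbf 1\{X_i=\hat\mu\}$ and $\hat s=0$. In both cases $0\le w_i\le1$ and $\sum_i(1-w_i)\le20L$, and the first and last relations in (5) hold.

**Step 1: the reweighted variance is small.** Put $\beta=\sqrt hL/(nT)$. The assumptions give

$$\beta|Z|^2\le1,\qquad n\beta^2\,\mathbb E|Z|^4\le L,\qquad n\sigma^2\le1/\beta.$$

For $v\in\mathbb R^d$, let

$$G_v(z)=\tfrac12\big(e^{-\beta|z|^2/2}-\cos\langle v,z\rangle\big).$$

Since $|G_v|\le1$, we have $\log\mathbb Ee^{G_v(Z)}\le\mathbb E[G_v(Z)+G_v(Z)^2]$. So (7) applies to $S(v)=\sum_iG_v(Z_i)-n\mathbb E[G_v(Z)+G_v(Z)^2]$, with prior $N(0,\beta I)$.

Take $\Pi=N(v_0,\beta I)$, and write $t=\langle v_0,z\rangle$ and $\zeta=\langle v-v_0,z\rangle$. When $\beta|z|^2\le1$,

$$\int G_v(z)\,d\Pi=\tfrac12e^{-\beta|z|^2/2}(1-\cos t)\in\Big[\frac{1-\cos t}4,\ \frac{t^2}4\Big].$$

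The bound $1-\cos(t+\zeta)\le2(1-\cos t)+\zeta^2$ gives $|G_v(z)|\le\beta|z|^2/4+(1-\cos t)+\zeta^2/2$. Hence $\int G_v(z)^2d\Pi\le3t^2+3\beta^2|z|^4$. The divergence from the prior is $|v_0|^2/(2\beta)$. Thus, with probability at least $1-e^{-L}$, for all $v_0$,

$$\sum_i\big(1-\cos\langle v_0,Z_i\rangle\big)\le16L+16|v_0|^2/\beta.$$

For a nondegenerate sample, put $M=\tau N$ and average over a centered Gaussian $v_0$ with covariance $4M$. This gives

$$\sum_i\big(1-e^{-2Z_i^\top MZ_i}\big)\le16L+64\tau/\beta.$$

We have $1-w_i\le1-e^{-m(X_i)}$ and $m(X_i)\le2Z_i^\top MZ_i+2\tau D^2$. Therefore $20L\le16L+\tau(64/\beta+2nD^2)$. Since $n\hat s^2=20L/\tau$, we obtain

$$n\hat s^2\le320/\beta+10nD^2.\tag{15}$$

This also holds for a degenerate sample.

**Step 2: the sharp trace term.** Put $\omega=(1+\mathrm i\eta)/2$ and $\lambda=h^{1/4}L/\sqrt{nT}$. On the real line, the function $\log|1+\omega y|^2$ is smooth and bounded below. At the origin it has value zero and slope one. So there is a constant $c_\eta$ such that it is at least $\max(y-c_\eta y^2,-c_\eta)$. Hence, for every $w\in[0,1]$,

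$$\log|1+\omega y|^2\ge wy-c_\eta(wy^2+1-w).$$

Apply (8) with $J=0$ and perturbation variance $|\omega|\lambda/\sqrt{nT}$. With probability at least $1-e^{-L}$, for all unit vectors $u$,

$$\sum_i\log\big|1+\omega\lambda\langle u,Z_i\rangle\big|^2\le L+\sqrt{1+\eta^2}\,\lambda\sqrt{nT}+n\sigma^2\lambda^2.$$

If $D>0$, take $u=(\hat\mu-\mu)/D$. Then $\sum_iw_i\langle u,Z_i\rangle\ge(n-20L)D$ and $\sum_iw_i\langle u,Z_i\rangle^2\le n(\hat s^2+D^2)$. Also,

$$n\sigma^2\lambda^2\le\lambda^2/\beta=L,\qquad n\lambda^2D^2\le C\sqrt hL^2/n\le CL.$$

Together with (15), these bounds give

$$\lambda(n-20L)D\le\sqrt{1+\eta^2}\,\lambda\sqrt{nT}+c_\eta'L,$$

where $c'_\eta$ does not depend on $h$. Dividing by $\lambda\sqrt{nT}=h^{1/4}L$ yields

$$(1-20/h)\,D\sqrt{n/T}\le\sqrt{1+\eta^2}+c_\eta'h^{-1/4}.$$

Since $\sqrt{1+\eta^2}<1+\eta$, a sufficiently large $h$ proves the lemma. ∎

We now define the estimator of Theorem 2. We may assume $\eta<1/4$. Take $h$ from Lemma 5 and set

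$$L_0=\log(6/\delta)\le4L,\qquad n_0=\lceil\eta n\rceil,\qquad n_1=n-2n_0,\qquad j=\lceil8hL_0\rceil.$$

For large $C_\eta$ we have $2j\le n_0\le n_1$. Split the sample into parts of sizes $n_0$, $n_0$ and $n_1$.

1. Let $c$ be the output of Algorithm 1 at level $L_0$ on the first part.
2. Let $R$ be the $j$-th largest value of $|X_i-c|$ in the second part.
3. On the third part, run Algorithm 1 at level $60L_0$ on $Y_i=(X_i-c)\mathbf 1\{|X_i-c|\le R\}$. Let $\tilde\mu$ be $c$ plus its output.

By Theorem 1, $|c-\mu|^2\le CT/(\eta n)$ except with probability $e^{-L_0}$. Put $\sigma_1^2=\sigma^2+|c-\mu|^2$ and $T_1=T+|c-\mu|^2$. For fixed $\eta$, increasing $C_\eta$ makes both $\sigma_1^2L_0/T$ and $T_1/T-1$ as small as desired.

Condition on $c$, and let $X$ be an independent observation. By the quantile transform,

$$\mathbb P_X(|X-c|>R)\le U_{(j)}\le\mathbb P_X(|X-c|\ge R),$$

where $U_{(j)}$ is the $j$-th smallest of $n_0$ independent uniform variables. Chernoff's bound gives $j/(2n_0)\le U_{(j)}\le2j/n_0$, except with probability $2e^{-j/6}\le2e^{-L_0}$. On this event, Markov's inequality and Cauchy–Schwarz give

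$$R^2\le\frac{2n_0T_1}j,\qquad|c+\mathbb EY-\mu|\le\sigma_1\sqrt{\frac{2j}{n_0}}\le\eta\sqrt{\frac Tn},$$

where the last step holds for large $C_\eta$.

Given $c$ and $R$, the $Y_i$ are i.i.d. Their covariance has operator norm at most $\sigma_1^2$ and trace at most $T_1$. Moreover,

$$|Y-\mathbb EY|^2\le4R^2\le\frac{n_1T_1}{hL_0}.$$For large $C_\eta$, Lemma 5 therefore applies with $(n_1,T_1,L_0)$. With probability at least $1-6e^{-L_0}=1-\delta$,

$$|\tilde\mu-\mu|\le(1+\eta)\sqrt{T_1/n_1}+\eta\sqrt{T/n}\le(1+C'\eta)\sqrt{T/n},$$

where $C'$ is universal. Rescaling $\eta$ proves Theorem 2. ∎
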